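\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newcommand{\N}{\mathsf{N}}
\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\ZBM}[1]{Z_{\mathrm{B},#1}}
\newcommand{\DB}{\Delta_{\mathrm{B}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\triangleq}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Example}[Lemma]{Example}
\newenvironment{Proof}[1][Proof]{\noindent\emph{#1:} }{\hspace*{\fill}$\blacksquare$\smallskip}

\begin{document}

\title{When Do Double Covers Detect the Error of the Bethe Approximation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
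\maketitle

\begin{abstract}
The error of the Bethe approximation of a partition sum often seems to be governed by the error of the degree-$2$ Bethe approximation, which involves only double covers. We prove a general theorem of this kind. Take a factor graph with $n$ binary variables whose local functions have a non-negative double-cover transform; every ferromagnetic pairwise model with arbitrary external fields qualifies. For every $\eps>0$, the logarithmic Bethe error is at most $\eps n$ plus $C(\eps)$ times the logarithmic degree-$2$ error, whatever the graph, the degrees, and the weights. Within this class, the Bethe approximation is therefore accurate up to a factor $e^{o(n)}$ if and only if the degree-$2$ approximation is. We also show that log-supermodularity alone does not suffice. For every $M_0$ there are log-supermodular factor graphs, with a function node of growing degree, whose degree-$M$ approximations are within one percent of the partition sum for all $M\leq M_0$, while the Bethe approximation is exponentially too small.
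\end{abstract}

\section{Introduction}

Let $\N$ be a normal factor graph (NFG)~\cite{KFL,Forney} with non-negative local functions. Summing its global function over all configurations gives the partition sum $Z(\N)$. This sum is usually out of reach, and it is often replaced by the Bethe partition sum $\ZB(\N)$, which comes from minimizing the Bethe free energy~\cite{YFW}. Vontobel~\cite{V13} expressed this approximation through graph covers:
\begin{align*}
  \ZB(\N)=\limsup_{M\to\infty}\ZBM{M}(\N),
  \qquad
  \ZBM{M}(\N)\defeq\big(\E\,Z(\tilde\N)\big)^{1/M},
\end{align*}
where $\tilde\N$ is a uniformly random $M$-cover of $\N$. We study the relation between the two errors
\begin{align*}
  \DB(\N)\defeq\log\frac{Z(\N)}{\ZB(\N)},
  \qquad
  \Delta_2(\N)\defeq\log\frac{Z(\N)}{\ZBM{2}(\N)}.
\end{align*}

In~\cite{V16}, Vontobel proposed to understand $\DB$ by way of $\Delta_2$, and he introduced a double-cover transform $f\mapsto\hat f$ of local functions for this purpose. In~\cite{V25} he argued that $\DB\approx2\Delta_2$ is likely a general phenomenon, and asked how far this can be made rigorous. The relation has been examined for special families, such as permanents of all-one and block-structured matrices~\cite{NV,WV} and two classes of log-supermodular NFGs~\cite{V25}. The factor $2$ cannot be taken literally: a cycle of equality nodes has $\DB=\log2$ and $\Delta_2=\frac12\log\frac43$, and both errors add over disjoint unions. The basic question is whether $\Delta_2$ controls $\DB$ at all. To our knowledge, no general result in this direction was known.

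We answer the question at the exponential scale. Let $\cC$ be the class of non-negative functions of binary variables for which $\hat f$ is non-negative. It contains all local functions treated in~\cite[Sec.~IV]{V16}, and functions of every degree.
\begin{itemize}
\item For every factor graph with $n$ binary variables and local functions in $\cC$, and every $\eps>0$,
\begin{align}
  \Delta_2\leq\DB\leq\eps n+C(\eps)\,\Delta_2,
  \label{eq:intro}
\end{align}
where $C(\eps)$ depends only on $\eps$ (Theorem~\ref{thm:dense}). The same holds for NFGs over $\cC$ with $n$ replaced by the cycle rank, and then $C(\eps)=e^{O(\eps^{-3})}$ (Theorem~\ref{thm:main}).
\item For the larger class of log-supermodular functions, \eqref{eq:intro} is false, and it stays false if $\Delta_2$ is replaced by the error of any other fixed cover degree (Theorem~\ref{thm:counter}).
\end{itemize}
In~\cite{V16}, non-negativity of $\hat f$ served to reprove a case of Ruozzi's cover inequality~\cite{Ruozzi}, which holds for all log-supermodular functions. Our results show that it has a consequence that log-supermodularity does not have. The term $\eps n$ is a real limitation: \eqref{eq:intro} decides whether the Bethe error is exponential, but it does not resolve errors of smaller order.

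Results on asymptotic exactness of the Bethe approximation commonly assume a locally tree-like graph~\cite{DMS}. Here the graph is arbitrary, and the criterion is necessary as well as sufficient. Three ideas in the proof have precursors. Towers of double covers were used by Csikv\'ari~\cite{Csikvari} to bound partition sums. Lemma~\ref{lem:clamp} is a quantitative degree-$2$ relative of the clamping inequality of Weller and Jebara~\cite{WJ}. Lemma~\ref{lem:labels} is in the spirit of results on symmetric fractional polymorphisms~\cite{KTZ} and on weak containment for actions of free groups~\cite{BT}; we do not claim it as new, and include a short proof.

\subsection{Overview}

Section~\ref{sec:prelim} collects facts about covers and the transform. Section~\ref{sec:step} shows that smallness of the double-cover error passes to any prescribed double cover, after slight modifications. Section~\ref{sec:towers} iterates this step and compares the resulting towers with covers of high degree. Section~\ref{sec:dense} replaces the cycle rank by the number of variables. Section~\ref{sec:lsm} contains the counterexample, and Section~\ref{sec:conclusion} lists open problems.

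\section{Finite Covers and the Double-Cover Transform}
\label{sec:prelim}

All NFGs have binary variables, non-negative local functions, no half edges, and $Z(\N)>0$. Logarithms are natural, $h$ is the binary entropy function, $[M]\defeq\{1,\dots,M\}$, and $\mathcal S_M$ is the symmetric group. For an $M$-cover $\tilde\N$ of $\N$ we write $z(\tilde\N)\defeq\frac1M\log Z(\tilde\N)$.

\subsection{Covers}

A function $f$ is log-supermodular if $f(x)f(y)\leq f(x\wedge y)f(x\vee y)$ for all $x,y$. An NFG is log-supermodular if all its local functions are.

\begin{Theorem}[Ruozzi~\cite{Ruozzi}]
\label{thm:ruozzi}
If $\N$ is log-supermodular, then $Z(\tilde\N)\leq Z(\N)^M$ for every $M$-cover $\tilde\N$. In particular, $\ZB(\N)\leq Z(\N)$.
\end{Theorem}

Lifting pseudo-marginals from $\N$ to $\tilde\N$ shows that $\ZB(\N)^M\leq\ZB(\tilde\N)$. Hence every cover of a log-supermodular NFG satisfies
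\begin{align}
  \log\ZB(\N)\leq z(\tilde\N)\leq\log Z(\N),
  \label{eq:sandwich}
\end{align}
and so $0\leq\Delta_2\leq\DB$.

We call an NFG a \emph{bouquet} if it has a single function node $F(a,b)$, with $a,b\in\{0,1\}^{\cE}$, and for every $e\in\cE$ a loop that joins $a_e$ to $b_e$. Thus $Z(\N)=\sum_xF(x,x)$. The variational definition of the Bethe partition sum reads
\begin{align}
  \log\ZB(\N)=\max_\beta\Big[\E_\beta\log F+H(\beta)-\sum_{e\in\cE}h(p_e)\Big],
  \label{eq:bethe}
\end{align}
where $\beta$ ranges over the distributions of $(a,b)$ with $\E_\beta a_e=\E_\beta b_e=:p_e$ for all $e$.

Any NFG of cycle rank $r$ can be turned into a bouquet with $r$ loops, by cutting the edges outside a spanning forest and closing the box around everything else. This changes none of $Z$, $\ZBM{M}$, and $\ZB$. Indeed, in a uniformly random cover one can relabel the copies of each node so that the forest edges carry identity permutations, and the other permutations remain independent and uniform.

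A cover $\N_\sigma$ of a bouquet is given by permutations $\sigma=(\sigma_e)_{e\in\cE}$ of a set of sheets. We regard it again as a bouquet, with loops $(e,m)$ and function
\begin{align*}
  F_\sigma(a,b)\defeq\prod_mF\big((a_{e,m})_e,\,(b_{e,\sigma_e^{-1}(m)})_e\big).
\end{align*}
The loop $(e,m)$ runs from sheet $m$ to sheet $\sigma_e(m)$. Suppose that a map $\ell$ from the sheets of $\N_\rho$ onto the sheets of $\N_\sigma$ has fibers of equal size and satisfies $\ell\circ\rho_e=\sigma_e\circ\ell$ for all $e$. Then $\N_\rho$ is a cover of $\N_\sigma$, so in the log-supermodular case
\begin{align}
  z(\N_\rho)\leq z(\N_\sigma).
  \label{eq:factor}
\end{align}

\begin{Lemma}
\label{lem:types}
For every bouquet with $r$ loops and every $M$, there is an $M$-cover with $z(\N_\sigma)\leq\log\ZB(\N)+2r\log(M+1)/M$.
\end{Lemma}

\begin{Proof}
We have $\ZBM{M}(\N)^M=\sum_wc(w)/\prod_e\binom{M}{w_e}$. Here $w\in\{0,\dots,M\}^{\cE}$, and $c(w)$ is the sum of $\prod_mF(a^m,b^m)$ over the $M$-tuples with $\sum_ma^m=\sum_mb^m=w$. By subadditivity and concavity of entropy, $\frac1M\log c(w)$ is at most the maximum of $\E_\beta\log F+H(\beta)$ over the $\beta$ with $p=w/M$. Since $\binom{M}{w_e}\geq e^{Mh(w_e/M)}/(M+1)$, each of the $(M+1)^r$ terms is at most $(M+1)^r\ZB(\N)^M$. Some cover is no larger than the average.
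\end{Proof}

\subsection{The Transform}

The transform $\hat f$ of $f:\{0,1\}^d\to\R_{\geq0}$ is obtained from $f(x)f(x')$ by an orthogonal change of basis in each pair $(x_i,x_i')$~\cite{V16}. The states $00$ and $11$ are kept. The states $01$ and $10$ are replaced by their normalized sum $\hat0$ and difference $\hat1$. Explicitly, let $D$ be the set of arguments equal to $\hat0$ or $\hat1$, let $A\subseteq D$ be the set of those equal to $\hat1$, and let the others be $y_iy_i$. The corresponding value of $\hat f$ is
\begin{align}
  2^{-|D|/2}\sum_{x\in\{0,1\}^D}(-1)^{\sum_{i\in A}x_i}\,f(x,y)\,f(\mathbf 1-x,y).
  \label{eq:transform}
\end{align}

\begin{Definition}
The class $\cC$ consists of the functions $f:\{0,1\}^d\to\R_{\geq0}$, of any degree $d$, for which all values \eqref{eq:transform} are non-negative. An NFG is \emph{over $\cC$} if its local functions lie in $\cC$.
\end{Definition}

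This class was introduced by McQuillan~\cite{McQ,BDGJM} in counting complexity. We use three facts about it.
\begin{itemize}
\item It contains all equality indicator functions and all log-supermodular functions of degree at most three~\cite{V16}.
\item It is closed under closing the box, because the transform commutes with this operation. In particular, it is closed under products and under summing over variables.
\item Its members are log-supermodular. To see this for $f\not\equiv0$, attach the matrix $\left(\begin{smallmatrix}1&\gamma\\ \gamma&1\end{smallmatrix}\right)$, $0<\gamma<1$, to every argument. The result is a positive function in $\cC$. For positive functions, the inequalities with $A=D$ and $|D|=2$ imply log-supermodularity~\cite{Topkis}. Now let $\gamma\to0$.
\end{itemize}
There are log-supermodular functions of degree four outside $\cC$~\cite{McQ}.

For a set $s$ of edges, let $\N_s$ be the double cover in which exactly the edges in $s$ are crossed. In the new basis, a crossing multiplies the state $\hat1$ by $-1$ and fixes the other states. Let $\N$ be over $\cC$. Draw a transformed configuration with probability $\prod_f\hat f/Z(\N)^2$, and let $\Omega$ be the set of its edges in state $\hat1$. The identity of~\cite[Sec.~III]{V16} then reads
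\begin{align}
  Z(\N_s)=Z(\N)^2\;\E\,(-1)^{|\Omega\cap s|}.
  \label{eq:omega}
\end{align}
Averaging over $s$ gives $\Pr(\Omega=\emptyset)=e^{-2\Delta_2(\N)}$.

Let $T_e$ be the $2\times2$ matrix obtained by cutting the edge $e$ and closing the box around the rest. Then $Z(\N)=\operatorname{tr}T_e$ and $Z(\N_{\{e\}})=\operatorname{tr}T_e^2$. By \eqref{eq:omega},
\begin{align}
  \xi_e(\N)\defeq\Pr(e\in\Omega)=\frac{\det T_e}{Z(\N)^2}.
  \label{eq:xi}
\end{align}
The quantity that we will propagate from cover to cover is
\begin{align}
  \Theta(\N)\defeq-\log\E\,2^{-|\Omega|}\;\leq\;\min\Big\{2\Delta_2(\N),\ \sum_e\xi_e(\N)\Big\}.
  \label{eq:theta}
\end{align}
The first bound keeps only the event $\Omega=\emptyset$, and the second is Jensen's inequality.

\section{From an NFG to One of Its Double Covers}
\label{sec:step}

In this section, $\N$ is a bouquet over $\cC$ with $r$ loops, $s\subseteq\cE$ is arbitrary, and $0<\alpha\leq1/4$. An \emph{$\alpha$-perturbation} of $s$ is a random set $S\subseteq\cE$ with independent memberships such that, for every $e$, the odds that $S$ differs from $s$ at $e$ lie in $[\alpha,2\alpha]$.

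\subsection{Every Double Cover Has a Good Perturbation}

\begin{Lemma}
\label{lem:perturb}
There is an absolute constant $c_1\geq1$ such that some $\alpha$-perturbation $S$ of $s$ satisfies
\begin{align*}
  \E\,Z(\N_S)\geq Z(\N)^2\,e^{-2c_1\Theta(\N)/\alpha}.
\end{align*}
\end{Lemma}

\begin{Proof}
For complex $\zeta$ with $\operatorname{Re}\zeta\geq0$, put
\begin{align*}
  \Phi(\zeta)\defeq\E\bigg[\Big(\frac{1-\alpha}{1+\alpha}\Big)^{|\Omega\setminus s|}\Big(\frac{\zeta-1}{\zeta+1}\Big)^{|\Omega\cap s|}\bigg].
\end{align*}
This function is holomorphic, and $|\Phi|\leq1$ because $\Omega$ has a genuine probability distribution. Moreover, $\Phi(3)\geq\E\,2^{-|\Omega|}=e^{-\Theta(\N)}$. For $\zeta\in[\alpha,2\alpha]$, let $S$ differ from $s$ with odds $\alpha$ outside $s$ and with odds $\zeta$ inside $s$. By \eqref{eq:omega}, $\Phi(\zeta)=\E\,Z(\N_S)/Z(\N)^2\geq0$.

Let $\varpi$ be the harmonic measure of the slit $[1,2]$ in the domain $\{\operatorname{Re}\zeta>0\}\setminus[1,2]$. It is positive in the domain and vanishes on the imaginary axis. Hopf's lemma therefore gives an absolute constant $c_0>0$ with $\varpi(y)\geq c_0y$ for $0<y\leq1/2$. The map $\zeta\mapsto2/\zeta$ preserves the domain and the slit, so $\varpi(3/\alpha)=\varpi(2\alpha/3)\geq2c_0\alpha/3$. The two-constants theorem~\cite[Sec.~4.3]{Ransford}, applied to $\zeta\mapsto\Phi(\alpha\zeta)$, yields
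\begin{align*}
  -\Theta(\N)\leq\log\Phi(3)\leq\varpi(3/\alpha)\,\log\max_{\zeta\in[\alpha,2\alpha]}\Phi(\zeta).
\end{align*}
A maximizing $\zeta$ gives the required perturbation.
\end{Proof}

\subsection{Clamping}

To \emph{clamp} the loop $e$ to $x\in\{0,1\}$ means to multiply $F$ by the indicator function of $a_e=b_e=x$. We write $\N|_{e=x}$ for the result. A \emph{clamping} of $\N$ is obtained by clamping any set of loops. It is a bouquet over $\cC$ with the same loops. Clamping does not increase the partition sum of any cover, and $Z(\N)=Z(\N|_{e=0})+Z(\N|_{e=1})$.

Fix an $\alpha$-perturbation $S$ of $s$ and put
\begin{align*}
  Q(\N)\defeq\sqrt{\E\,Z(\N_S)}\leq Z(\N).
\end{align*}
Let $\E^*$ denote expectation after the law of $S$ has been reweighted by $Z(\N_S)$. Exchanging the sheets is a symmetry of $\N_S$, so the two lifts of $e$ have the same value of \eqref{eq:xi}. We denote it by $\xi_e(\N_S)$.

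\begin{Lemma}
\label{lem:clamp}
For every loop $e$,
\begin{align}
  \big(Q(\N|_{e=0})+Q(\N|_{e=1})\big)^2\geq Q(\N)^2\Big(1+\frac\alpha2\,\E^*\xi_e(\N_S)\Big).
  \label{eq:clamp}
\end{align}
Moreover, changing the crossing of a single loop changes $Z(\N_S)$ by a factor of at most $2$.
\end{Lemma}

\begin{Proof}
Fix $S\setminus\{e\}$. Cut both lifts of $e$ and close the box around the rest. This gives a log-supermodular function $R(a_1a_2;b_1b_2)$, where the indices refer to the sheets. It satisfies $R(a_1a_2;b_1b_2)=R(a_2a_1;b_2b_1)$. Put
\begin{align*}
  A\defeq R(00;00),\quad B\defeq R(11;11),\quad u\defeq R(01;01),\quad v\defeq R(01;10),\quad J\defeq\sqrt{AB}.
\end{align*}
Symmetry and log-supermodularity give $u,v\leq J$. The partition sum $Z(\N_S)$ equals $A+B+2u$ if $e\notin S$, and $A+B+2v$ if $e\in S$. Both numbers lie between $A+B$ and $2(A+B)$, which proves the last assertion.

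We claim that in both cases
\begin{align}
  \xi_e(\N_S)\,Z(\N_S)\leq2\,(2J-u-v).
  \label{eq:det}
\end{align}
Exchanging $b_1$ and $b_2$ exchanges $u$ and $v$, so we may assume $e\notin S$. The matrix of the first lift of $e$ is
\begin{align*}
  T=\begin{pmatrix}A+u&y_0+y_1\\ y_0'+y_1'&B+u\end{pmatrix},
  \qquad
  \begin{aligned}
    y_0&\defeq R(00;10),&y_1&\defeq R(01;11),\\
    y_0'&\defeq R(01;00),&y_1'&\defeq R(11;10).
  \end{aligned}
\end{align*}
If $J=0$, then $u=v=0$ and $\det T\leq0$. Let $J>0$. Log-supermodularity and symmetry give
\begin{align*}
  y_0y_0'\leq Av,\qquad y_1y_1'\leq Bv,\qquad y_0'y_1\geq uv,\qquad y_0y_1'\geq uv.
\end{align*}
For the last two, apply the defining inequality to $R(01;01)R(01;10)$ and to $R(01;01)R(10;01)$. Multiplying these two and using the first two, we get $y_0y_0'\geq u^2v/B$ and $y_1y_1'\geq u^2v/A$; this is trivial if $v=0$. Therefore
\begin{align*}
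  \det T
  &\leq J^2+u^2+u(A+B)-2uv-\frac{u^2v\,(A+B)}{J^2}\\
  &\leq\Big(1-\frac{uv}{J^2}\Big)\big(2J^2+u(A+B)\big)
   \leq2(A+B)\,J\Big(1-\frac{uv}{J^2}\Big)
   \leq2(A+B)(2J-u-v).
\end{align*}
Dividing by $Z(\N_S)\geq A+B$ proves \eqref{eq:det}.

Now average over $S$. We have $Q(\N|_{e=0})^2=\E A$ and $Q(\N|_{e=1})^2=\E B$, and so $Q(\N|_{e=0})\,Q(\N|_{e=1})\geq\E J$ by the Cauchy--Schwarz inequality. The events $e\in S$ and $e\notin S$ are independent of $R$, and each has probability at least $\alpha/2$. Hence
\begin{align*}
  \big(Q(\N|_{e=0})+Q(\N|_{e=1})\big)^2-Q(\N)^2
  \geq\alpha\,\E[2J-u-v]
  \geq\frac\alpha2\,\E\big[\xi_e(\N_S)\,Z(\N_S)\big],
\end{align*}
which is \eqref{eq:clamp}.
\end{Proof}

\subsection{The Basic Step}

\begin{Proposition}
\label{prop:step}
Assume $\alpha r\geq1$, let $\vartheta>\Theta(\N)$, and put $\kappa\defeq48c_1/\alpha^3$. For every $s\subseteq\cE$ there are a clamping $\N'$ of $\N$ and a set $s'\subseteq\cE$ such that
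\begin{align*}
  |s'\triangle s|\leq16\alpha r,\qquad
  \tfrac12\log Z(\N'_{s'})\geq\log Z(\N)-\frac{c_1\vartheta}{\alpha}-2\alpha r,\qquad
  \Theta(\N'_{s'})<\kappa\vartheta.
\end{align*}
\end{Proposition}

\begin{Proof}
Take $S$ from Lemma~\ref{lem:perturb}. Put $D\defeq c_1\vartheta/\alpha$ and $\Lambda\defeq\alpha r/D$, so that $Q(\N)\geq Z(\N)e^{-D}$. Among the clampings of $\N$ with positive partition sum, let $\N'$ maximize
\begin{align*}
  \Upsilon\defeq Q^{\Lambda+1}/Z^{\Lambda}.
\end{align*}
Since $Q\leq Z$, we have
\begin{align}
  Q(\N')\geq\Upsilon(\N')\geq\Upsilon(\N)\geq Z(\N)\,e^{-D-\alpha r}.
  \label{eq:Qlower}
\end{align}
For every loop $e$, maximality and H\"older's inequality give
\begin{align*}
  2\Upsilon(\N')\geq\Upsilon(\N'|_{e=0})+\Upsilon(\N'|_{e=1})
  \geq\frac{\big(Q(\N'|_{e=0})+Q(\N'|_{e=1})\big)^{\Lambda+1}}{Z(\N')^{\Lambda}}.
\end{align*}
Here a clamping with $Z=0$ also has $Q=0$, and its term is omitted. From now on, let $\E^*$ refer to $\N'$. Lemma~\ref{lem:clamp} yields
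\begin{align*}
  1+\frac\alpha2\,\E^*\xi_e(\N'_S)\leq4^{1/(\Lambda+1)}\leq1+\frac3{\Lambda+1}.
\end{align*}
Summing over the $2r$ loops of $\N'_S$ and using \eqref{eq:theta}, we obtain
\begin{align*}
  \E^*\Theta(\N'_S)<\frac{12r}{\alpha\Lambda}=\frac{\kappa\vartheta}4.
\end{align*}

By the last assertion of Lemma~\ref{lem:clamp}, under the reweighted law each loop differs from $s$ with conditional odds at most $4\alpha$. So $\E^*|S\triangle s|\leq4\alpha r$. Consequently, each of the three events
\begin{align*}
  |S\triangle s|>16\alpha r,\qquad\Theta(\N'_S)\geq\kappa\vartheta,\qquad Z(\N'_S)<Q(\N')^2/4
\end{align*}
has reweighted probability at most $1/4$. Choose $s'$ outside all of them, and use \eqref{eq:Qlower} and $\log2\leq\alpha r$.
\end{Proof}

\section{From Double Covers to the Bethe Approximation}
\label{sec:towers}

\begin{Theorem}
\label{thm:main}
There is an absolute constant $c$ such that every NFG $\N$ over $\cC$ of cycle rank $r$ satisfies, for all $0<\eps\leq1$,
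\begin{align*}
  \Delta_2(\N)\leq\DB(\N)\leq\eps r+e^{c/\eps^3}\,\Delta_2(\N).
\end{align*}
\end{Theorem}

The proof bounds one tower of double covers from both sides. Iterating Proposition~\ref{prop:step} shows that its value $z$ is not much below $\log Z(\N)$. The tower is chosen so that it almost covers the $M$-cover of Lemma~\ref{lem:types}, and this shows that its value is not much above $\log\ZB(\N)$.

\subsection{Towers}

Let $\cW_k$ be the group of those permutations of $\{0,1\}^k$ for which, for every $j$, the first $j$ letters of the image depend only on the first $j$ letters of the argument. The covers $\N_\rho$ with $\rho\in\cW_k^{\cE}$ are exactly the $k$-fold iterated double covers. Indeed, if $\rho\in\cW_j^{\cE}$ and $s$ is a set of loops of $\N_\rho$, then $(\N_\rho)_s$ is the cover with permutations
\begin{align*}
  (w,y)\mapsto\big(\rho_e(w),\ y\oplus\mathbf 1[(e,w)\in s]\big).
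\end{align*}

\begin{Lemma}
\label{lem:tower}
Let $\N$ be a bouquet over $\cC$ with $r$ loops, and let $0<\alpha\leq1/4$ with $\alpha r\geq1$. For every $\rho\in\cW_k^{\cE}$ there is a $\rho'\in\cW_k^{\cE}$ such that $\rho'_e(w)\neq\rho_e(w)$ for at most a fraction $16k\alpha$ of the pairs $(e,w)$, and
\begin{align*}
  z(\N_{\rho'})\geq\log Z(\N)-2k\alpha r-\kappa^k\,\Theta(\N).
\end{align*}
\end{Lemma}

\begin{Proof}
Let $\vartheta>\Theta(\N)$. The tower $\rho$ is described by crossing sets $s_j\subseteq\cE\times\{0,1\}^j$, $0\leq j<k$. Start with $\mathsf H_0\defeq\N$. Given $\mathsf H_j$ with $\Theta(\mathsf H_j)<\kappa^j\vartheta$, apply Proposition~\ref{prop:step} to $\mathsf H_j$ and $s_j$. It returns a set $s_j'$ and a clamped double cover, which we call $\mathsf H_{j+1}$.

The sets $s_j'$ describe a tower $\rho'$. We have $\rho'_e(w)=\rho_e(w)$ unless, for some $j$, the pair formed by $e$ and the first $j$ letters of $w$ lies in $s_j'\triangle s_j$. This proves the first assertion. The bouquet $\mathsf H_k$ is a clamping of $\N_{\rho'}$, so
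\begin{align*}
  z(\N_{\rho'})\geq2^{-k}\log Z(\mathsf H_k)
  \geq\log Z(\N)-\sum_{j<k}\Big(\frac{c_1\kappa^j\vartheta}{2^j\alpha}+2\alpha r\Big)
  \geq\log Z(\N)-2k\alpha r-\kappa^k\vartheta.
\end{align*}
There are finitely many towers, so we may let $\vartheta$ decrease to $\Theta(\N)$.
\end{Proof}

\subsection{Towers Almost Cover Every Cover}

The height $k$ in the next lemma depends only on $M$. This is what makes Theorem~\ref{thm:main} independent of the graph.

\begin{Lemma}
\label{lem:labels}
Let $M\geq2$ be a power of two. There are a $k\leq3M^2\log M$ and a map $\ell:\{0,1\}^k\to[M]$ with fibers of equal size such that the following holds. For every $\pi\in\mathcal S_M$ there is a $\rho\in\cW_k$ with $\ell(\rho(w))=\pi(\ell(w))$ for all but a fraction $1/M$ of the words $w$.
\end{Lemma}

\begin{Proof}
For any map $\ell:\{0,1\}^j\to[M]$, let $d_\ell(\pi)$ be the smallest fraction of failures that some $\rho\in\cW_j$ achieves. Then $d_\ell(\pi\pi')\leq d_\ell(\pi)+d_\ell(\pi')$. Every permutation is a product of distinct transpositions. Hence $d_\ell(\pi)\leq\Sigma(\ell)$, where $\Sigma(\ell)$ is the sum of $d_\ell$ over all $\binom M2$ transpositions.

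Let $\tau$ be a transposition with the largest value of $d_\ell$. Add a new first letter and define $\ell'(y,w)\defeq\tau^y(\ell(w))$. If $\ell$ has fibers of equal size, then so does $\ell'$. Flipping the first letter shows that $d_{\ell'}(\tau)=0$. Treating $y=0$ and $y=1$ separately shows that
\begin{align*}
  d_{\ell'}(\pi)\leq\tfrac12\big(d_\ell(\pi)+d_\ell(\tau\pi\tau)\big).
\end{align*}
Conjugation by $\tau$ permutes the other transpositions. Therefore
\begin{align*}
  \Sigma(\ell')\leq\Sigma(\ell)-d_\ell(\tau)\leq\Big(1-1\big/\tbinom M2\Big)\Sigma(\ell).
\end{align*}
Start with a bijection $\{0,1\}^{\log_2M}\to[M]$, for which $\Sigma\leq\binom M2$. After $\lceil3\binom M2\log M\rceil$ steps we have $\Sigma\leq1/M$.
\end{Proof}

\subsection{Softening}

The weights are unbounded, so rewiring a few edges of a cover can change its partition sum by an arbitrary factor. We deal with this by softening the loops in a suitable gauge. Fix $0<\gamma<1$. For $\theta\in\R^{\cE}$, let $\N^\theta$ be the bouquet with function
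\begin{align*}
  F^\theta(a,b)\defeq\sum_{b'}F(a,b')\,e^{\langle\theta,\,a-b'\rangle}\,\gamma^{|b\oplus b'|},
\end{align*}
where $|\cdot|$ is the Hamming weight. If $\N$ is over $\cC$, then so is $\N^\theta$. Keep only the terms $b'=b$. In any cover, the factors involving $\theta$ then cancel, so
\begin{align}
  Z(\N_\sigma)\leq Z\big((\N^\theta)_\sigma\big).
  \label{eq:soft1}
\end{align}
Changing one entry of $b$ changes $F^\theta$ by a factor of at most $1/\gamma$. Thus, if $\sigma_e(m)\neq\sigma'_e(m)$ for $d$ pairs $(e,m)$, then
\begin{align}
  Z\big((\N^\theta)_\sigma\big)\leq\gamma^{-d}\,Z\big((\N^\theta)_{\sigma'}\big).
  \label{eq:soft2}
\end{align}

\begin{Lemma}
\label{lem:soft}
For every bouquet $\N$ over $\cC$ with $r\geq1$ loops, there is a $\theta$ with $\log\ZB(\N^\theta)\leq\log\ZB(\N)+4\gamma r$.
\end{Lemma}

\begin{Proof}
We first show that every such bouquet satisfies
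\begin{align}
  \inf_\theta Z(\N^\theta)\leq(1+2\gamma)^r\,Z(\N).
  \label{eq:gauge}
\end{align}
The sum $Z(\N^\theta)$ is a Laurent polynomial in the $e^{\theta_e}$ with non-negative coefficients. Let $t_L$ be the constant term of its $L$-th power. By the method of types and convex duality, the infimum equals $\limsup_Lt_L^{1/L}$. Now $t_L$ is the sum of $\prod_lF(a^l,b^l)\gamma^{|a^l\oplus b^l|}$ over the $L$-tuples with $\sum_la^l=\sum_lb^l$.

Fix the sets $B_e\defeq\{l:a^l_e\neq b^l_e\}$, and let $\sigma_e$ be a uniformly random permutation of $B_e$ that fixes all other sheets. Each tuple with these sets is a configuration of $\N_\sigma$ with probability
\begin{align*}
  \prod_e\binom{|B_e|}{|B_e|/2}^{-1}\geq\prod_e2^{-|B_e|}.
\end{align*}
By Theorem~\ref{thm:ruozzi}, these tuples contribute at most $Z(\N)^L\prod_e(2\gamma)^{|B_e|}$ to $t_L$. Summing over the sets $B_e$ proves \eqref{eq:gauge}.

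By Lemma~\ref{lem:types}, there is a cover $\N_\sigma$, of some degree $m$, with $z(\N_\sigma)\leq\log\ZB(\N)+\gamma r$. Let $\N_\tau$ be the cover with sheet set $\mathcal S_m$ and $\tau_e(\pi)\defeq\sigma_e\pi$. Using the map $\pi\mapsto\pi(1)$ in \eqref{eq:factor}, we get $z(\N_\tau)\leq z(\N_\sigma)$.

Apply \eqref{eq:gauge} to $\N_\tau$. The function to be minimized is convex in $(\theta_{e,\pi})$ and invariant under right multiplication on $\mathcal S_m$. So the infimum does not change if we require $\theta_{e,\pi}=\theta_e$. For such a gauge, the softened cover is $(\N^\theta)_\tau$. As $\log(1+2\gamma)<3\gamma$, some $\theta$ satisfies $z((\N^\theta)_\tau)\leq z(\N_\tau)+3\gamma r$. Finally, $\log\ZB(\N^\theta)\leq z((\N^\theta)_\tau)$ by \eqref{eq:sandwich}.
\end{Proof}

\subsection{Completing the Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:main}]
The first inequality follows from \eqref{eq:sandwich}. For the second, we may assume that $\N$ is a bouquet with $r\geq1$ loops. Let $M\geq2$ be a power of two, take $k$ and $\ell$ from Lemma~\ref{lem:labels}, and put $\gamma\defeq1/M$ and $\alpha\defeq1/(kM)$. We will show that
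\begin{align}
  \DB(\N)\leq\frac{30\log M}{M}\,r+\kappa^k\,\Theta(\N).
  \label{eq:explicit}
\end{align}
The quantities $\DB$, $r$, and $\Theta$ add over disjoint copies of $\N$, so we may assume $\alpha r\geq1$.

Take $\theta$ from Lemma~\ref{lem:soft}. By Lemma~\ref{lem:types}, there is a $\sigma\in\mathcal S_M^{\cE}$ with
\begin{align}
  z\big((\N^\theta)_\sigma\big)\leq\log\ZB(\N)+\frac{4+2\log(M+1)}{M}\,r.
  \label{eq:target}
\end{align}
For each $e$, let $\rho_e\in\cW_k$ be given by Lemma~\ref{lem:labels} for $\pi=\sigma_e$. Let $\rho'$ be given by Lemma~\ref{lem:tower}, so that
\begin{align}
  z(\N_{\rho'})\geq\log Z(\N)-\frac{2r}{M}-\kappa^k\,\Theta(\N).
  \label{eq:lower}
\end{align}

The relation $\ell(\rho'_e(w))=\sigma_e(\ell(w))$ fails for at most a fraction $17/M$ of the pairs $(e,w)$. The fibers of $\ell$ have equal size. We can therefore change $\rho'$ at only these pairs and obtain permutations $\rho''_e$ of $\{0,1\}^k$ for which the relation always holds. By \eqref{eq:soft1}, \eqref{eq:soft2}, and \eqref{eq:factor},
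\begin{align*}
  z(\N_{\rho'})
  \leq z\big((\N^\theta)_{\rho'}\big)
  \leq z\big((\N^\theta)_{\rho''}\big)+\frac{17\log M}{M}\,r
  \leq z\big((\N^\theta)_{\sigma}\big)+\frac{17\log M}{M}\,r.
\end{align*}
Together with \eqref{eq:target} and \eqref{eq:lower}, this proves \eqref{eq:explicit}.

Choose the smallest admissible $M$ with $30\log M/M\leq\eps$. Then $M=O(\eps^{-1}\log(2/\eps))$, and
\begin{align*}
  \log\kappa^k=k\log(48c_1k^3M^3)=O(M^2\log^2M)=O(\eps^{-3}).
\end{align*}
It remains to use $\Theta\leq2\Delta_2$.
\end{Proof}

By \eqref{eq:theta}, the same proof gives $\DB\leq\eps r+e^{c/\eps^3}\sum_e\xi_e$. So it is even enough to inspect the double covers with a single crossed edge.

\section{Variables of Arbitrary Degree}
\label{sec:dense}

For dense models, the cycle rank is much larger than the number of variables, and the latter is the natural scale. Consider a factor graph with global function $g(x)=\prod_ff(x_{\partial f})$, $x\in\{0,1\}^n$. Its NFG $\N$ has an equality node for each variable $i$, and an edge $(i,f)$ whenever $i\in\partial f$. An $M$-cover is given by permutations $\sigma_{i,f}\in\mathcal S_M$, and
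\begin{align*}
  Z(\N_\sigma)=\sum_{x\in\{0,1\}^{[n]\times[M]}}\ \prod_f\prod_{m\in[M]}f\big((x_{i,\sigma_{i,f}(m)})_{i\in\partial f}\big).
\end{align*}

\begin{Theorem}
\label{thm:dense}
For every $\eps>0$ there is a constant $C(\eps)$ such that every factor graph with $n$ binary variables and local functions in $\cC$ satisfies
\begin{align*}
  \Delta_2(\N)\leq\DB(\N)\leq\eps n+C(\eps)\,\Delta_2(\N).
\end{align*}
In particular, along any sequence of such factor graphs, $\DB/n\to0$ if and only if $\Delta_2/n\to0$.
\end{Theorem}

We need a version of Lemma~\ref{lem:types} that does not depend on the number of edges. It rests on the following theorem of Bristiel and Caputo~\cite[Cor.~1.14]{BC}. For $M\geq2$ and $q\defeq M\log M/\log M!$, the permanent of a non-negative $M\times M$ matrix is at most the product of the $\ell_q$-norms of its rows.

\begin{Lemma}
\label{lem:dense}
For every log-supermodular factor graph with $n$ binary variables and every $M\geq2$,
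\begin{align*}
  \log\ZBM{M}(\N)\leq\log\ZB(\N)+n\Big(\frac{\log(M+1)}{M}+\frac{\log2}{\log M}\Big).
\end{align*}
\end{Lemma}

\begin{Proof}
Since $M!=M^{M/q}$, the cited theorem says that
\begin{align*}
  \E\prod_m\varphi_m(\pi(m))\leq\prod_m\big(\E\,\varphi_m(j)^q\big)^{1/q}
\end{align*}
for non-negative functions $\varphi_m$, uniform $\pi\in\mathcal S_M$, and uniform $j\in[M]$. Fix $x\in\{0,1\}^{[n]\times[M]}$ and put $p_i\defeq\frac1M\sum_mx_{i,m}$. Let $P_f$ be the product distribution on $\{0,1\}^{\partial f}$ with means $p_i$. Applying the inequality to the permutations $\sigma_{i,f}$ one after the other gives
\begin{align*}
  \frac1M\log\E\prod_mf\big((x_{i,\sigma_{i,f}(m)})_{i}\big)
  \leq\frac1q\log\E_{P_f}f^q
  =\max_{\beta_f}\Big[\E_{\beta_f}\log f-\frac1qD(\beta_f\|P_f)\Big].
\end{align*}
The left-hand side does not change if $f(y)$ is multiplied by $\exp\sum_i\theta_i(y_i-p_i)$. Taking the infimum over $\theta$ and using the minimax theorem, we may restrict the maximum to distributions $\beta_f$ with means $p_i$.

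There are at most $(M+1)^n$ vectors $p$, and each arises from at most $e^{M\sum_ih(p_i)}$ arrays $x$. Hence $\log\ZBM{M}\leq\Psi(1/q)+n\log(M+1)/M$, where
\begin{align*}
  \Psi(t)\defeq\max_{p,\,(\beta_f)}\Big[\sum_ih(p_i)+\sum_f\big(\E_{\beta_f}\log f-t\,D(\beta_f\|P_f)\big)\Big],
\end{align*}
and the maximum is over $p\in[0,1]^n$ and distributions $\beta_f$ with means $p_i$. The function $\Psi$ is convex, and $\Psi(1)=\log\ZB$.

For log-supermodular $f$ and given means, $\E_{\beta_f}\log f$ is maximized by the law of $(\mathbf 1[U\leq p_i])_i$ with $U$ uniform in $[0,1]$~\cite{Lovasz}. Using the same $U$ for all $f$, we get
\begin{align*}
  \Psi(0)\leq n\log2+\log\max_xg(x)\leq n\log2+\log\ZB.
\end{align*}
Thus $\Psi(1/q)\leq\log\ZB+(1-1/q)\,n\log2$. Finally, $1-1/q\leq1/\log M$, because $\log M!\geq M\log M-M$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:dense}]
We may assume $\eps\leq1$. By Lemma~\ref{lem:dense}, there are an $M$, depending only on $\eps$, and an $M$-cover with $z(\N_\sigma)\leq\log\ZB(\N)+\eps n/2$. We bundle the edges at each variable according to their permutations. That is, let $\N^\circ$ be the bouquet with the $n\,M!$ loops $(i,\pi)\in[n]\times\mathcal S_M$ and the function
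\begin{align*}
  F(a,b)\defeq\prod_i\mathbf 1\big[a_{i,\pi}\text{ is the same for all }\pi\big]\cdot\prod_ff\big((b_{i,\sigma_{i,f}})_{i\in\partial f}\big).
\end{align*}
It is over $\cC$, and $Z(\N^\circ)=Z(\N)$. Its $M$-cover with the permutation $\pi^{-1}$ on the loop $(i,\pi)$ has partition sum $Z(\N_\sigma)$. By \eqref{eq:sandwich}, $\log\ZB(\N^\circ)\leq z(\N_\sigma)$, and hence
\begin{align*}
  \DB(\N)\leq\DB(\N^\circ)+\eps n/2.
\end{align*}

The double covers of $\N^\circ$ correspond to those double covers of $\N$ in which all edges of a bundle are crossed together. These crossing sets form a group under symmetric difference. The average of $(-1)^{|\Omega\cap s|}$ over this group is $0$ or $1$, and it is $1$ if $\Omega=\emptyset$. So \eqref{eq:omega} gives $\Delta_2(\N^\circ)\leq\Delta_2(\N)$. Now apply Theorem~\ref{thm:main} to $\N^\circ$, with $\eps/(2\,M!)$ in place of $\eps$.
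\end{Proof}

\begin{Example}
Consider the hard-core model on a bipartite graph $G$ with $n$ vertices and arbitrary positive fugacities. After complementing the variables on one side, its local functions lie in $\cC$. Let $I$ and $I'$ be independent samples, and let $r(I\triangle I')$ be the cycle rank of the subgraph induced by their symmetric difference.

Fix the sum of the two indicator vectors, and suppose that this subgraph has $n'$ vertices, $m'$ edges, and $c'$ components. The sum is realized by $2^{c'}$ pairs of independent sets of $G$, and on average by $2^{n'-m'}$ independent sets of a random double cover. Therefore
\begin{align*}
  e^{-2\Delta_2}=\E\,2^{-r(I\triangle I')}.
\end{align*}
By Theorem~\ref{thm:dense}, the Bethe approximation is accurate up to a factor $e^{o(n)}$ if and only if this expectation is $e^{-o(n)}$.
\end{Example}

\section{Log-Supermodular NFGs}
\label{sec:lsm}

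Lemma~\ref{lem:clamp} uses only log-supermodularity, but Lemma~\ref{lem:perturb} and the bounds \eqref{eq:theta} need \eqref{eq:omega} to be a genuine expectation. We now show that the theorems fail under log-supermodularity alone.

\begin{Theorem}
\label{thm:counter}
For every integer $M_0\geq2$ and every $\delta>0$ there is a $c'>0$ with the following property. For all sufficiently large $r$, there is a bouquet $\N$ with $r$ loops and a positive log-supermodular function such that
\begin{align*}
  1\leq\frac{Z(\N)}{\ZBM{M}(\N)}\leq1+\delta\quad\text{for all }M\leq M_0,
  \qquad\text{but}\qquad
  \frac{Z(\N)}{\ZB(\N)}\geq e^{c'r}.
\end{align*}
\end{Theorem}

\begin{Proof}
We use the alphabet $\{-1,+1\}$. Choose a non-decreasing, twice continuously differentiable function $\Gamma:\R\to\R$ with $|\Gamma''|\leq1$ that vanishes on $(-\infty,0]$ and equals a constant $\Gamma_1>0$ on $[1/(2M_0),\infty)$. Then $\Gamma(t)\leq t^2/2$ for all $t$. Choose $0<\eta\leq1/32$ with $(1-8\eta)^{-1/2}<1+\delta$, and define
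\begin{align*}
  \log F(a,b)\defeq\eta r\,\Gamma\Big(\frac1r\sum_ea_eb_e\Big)+\frac\eta r\Big(\sum_e(a_e+b_e)\Big)^2.
\end{align*}
On $[-1,1]^{2r}$, every mixed second derivative of the first term is at least $-\eta/r$, and every mixed second derivative of the second term equals $2\eta/r$. Hence $F$ is log-supermodular, and Theorem~\ref{thm:ruozzi} gives $\ZBM{M}\leq Z$.

Let $X_m$ denote a sum of $m$ independent uniform signs. We use the standard bound $\E\,e^{tX_m^2/m}\leq(1-2t)^{-1/2}$ for $0\leq t<1/2$. Since $Z(\N)=2^re^{\eta\Gamma_1r}\,\E\,e^{4\eta X_r^2/r}$, it gives
\begin{align*}
  2^re^{\eta\Gamma_1r}\leq Z(\N)\leq(1-8\eta)^{-1/2}\,2^re^{\eta\Gamma_1r}.
\end{align*}

Next, $\ZBM{M}(\N)^M=2^{rM}\,\E\prod_mF(a^m,b^m)$. Here, independently for each $e$, the vector $(a^m_e)_m$ is uniform and $(b^m_e)_m$ is a uniformly random rearrangement of it. For each $m$, the products $a^m_eb^m_e$ are independent and identically distributed, with mean $1/M\geq1/M_0$. By the law of large numbers, with probability tending to one all $M$ arguments of $\Gamma$ are at least $1/(2M_0)$. Thus
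\begin{align*}
  \ZBM{M}(\N)\geq(1-o(1))\,2^re^{\eta\Gamma_1r}
\end{align*}
as $r\to\infty$, for each $M\leq M_0$. This proves the first assertion.

Finally, every $\beta$ in \eqref{eq:bethe} has $H(\beta)\leq2\sum_eh(p_e)$. Therefore
\begin{align*}
  \log\ZB(\N)\leq\max_\beta\big[\E_\beta\log F+\tfrac12H(\beta)\big]\leq\tfrac12\log\sum_{a,b}F(a,b)^2.
\end{align*}
Using $\Gamma(t)\leq t^2/2$ and the Cauchy--Schwarz inequality, we get
\begin{align*}
  \sum_{a,b}F(a,b)^2
  \leq4^r\big(\E\,e^{2\eta X_r^2/r}\big)^{1/2}\big(\E\,e^{4\eta X_{2r}^2/r}\big)^{1/2}
  \leq4^r(1-4\eta)^{-1/4}(1-16\eta)^{-1/4}
  \leq2\cdot4^r.
\end{align*}
So $\DB(\N)\geq\eta\Gamma_1r-\log2$, and we may take $c'=\eta\Gamma_1/2$.
\end{Proof}

Inserting an equality node into each loop gives a simple NFG with the same values of $Z$, $\ZBM{M}$, and $\ZB$. Subdividing each loop twice in this way removes parallel edges as well, and yields a factor graph with $2r$ variables. So both Theorem~\ref{thm:main} and Theorem~\ref{thm:dense} fail for log-supermodular functions. The example also shows that the relation $\DB\approx2\Delta_2$ can fail badly in that class: $\Delta_2$ is arbitrarily small while $\DB$ is arbitrarily large.

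\section{Conclusion and Outlook}
\label{sec:conclusion}

For binary models with a non-negative double-cover transform, double covers decide whether the Bethe approximation has an exponential error. For general log-supermodular models, no fixed cover degree does.

Two questions remain. First, we have not proved a bound of the form $\DB\leq C\Delta_2$ for NFGs over $\cC$, and we know of no counterexample to it. Our proof incurs the additive term in the clamping, in the rewiring, and in the passage from $\ZBM{M}$ to $\ZB$, and its constants are very large. Second, the example in Theorem~\ref{thm:counter} has a function node of unbounded degree. It would be interesting to know whether $\DB/\Delta_2$ can be unbounded for log-supermodular functions of degree four.

\end{document}
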